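# A Phase Transition for Bias Mitigation in Anonymous Federated Learning with Spatially Correlated Participation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Participation bias in federated learning is usually removed by weighting each client, which requires client identities or client memory. We ask whether it can be removed without either when activity is spatially correlated. We consider $M$ anonymous, stateless clients on a grid of dimension at least two. They are activated by a hidden ferromagnetic Ising field, independently across rounds, with probabilities in a fixed interval $[a,b]\subset(0,1)$. Objectives are smooth and nonconvex with bounded heterogeneity. For every fixed accuracy below the worst-case bias of unweighted aggregation, we prove that the minimax number of rounds has a transition exactly at the Ising critical coupling. Below it, polynomially many rounds in $M$ suffice, using only the sum and the number of the updates. At and above it, the minimax number of rounds is $\exp(M^{1-o(1)})$, even if the server knows the participation law and receives each update separately without its sender.

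*Index Terms:* Federated Learning, Partial Participation, Correlated Activity, Anonymity, Ising Model

## I. Introduction

In federated learning (FL) over a sensor network, a client often transmits only when it detects an event. Clients that detect more events are over-represented, so the server optimizes the wrong objective. Since events extend over space, nearby clients also tend to be active together. Harrak et al. [1] studied FedSGD in this setting and proposed importance weights estimated from the observed active sets. In their bound on the bias, correlation enters only through the values of the weights.

Such weights can be applied only if the server knows who is active, or if each client remembers its own activity. Cross-device FL is commonly specified with neither identifiers nor client state [2], and unsourced random access delivers only an unordered list of messages [3]. It is then unclear how much bias can be removed, and whether the answer depends on correlation.

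In this paper, we show that correlation decides whether bias mitigation is possible in polynomially many rounds. We place $M$ clients on a grid of dimension $D\ge2$ and model events by a ferromagnetic Ising field with coupling $J$. Rounds are independent, and the participation probabilities lie in a fixed interval $[a,b]\subset(0,1)$. For smooth objectives with gradient heterogeneity $\zeta$, unweighted aggregation reaches any gradient norm above

$$\varepsilon_0=\frac{\zeta(b-a)}{2\sqrt{ab}} \tag{1}$$

in a number of rounds independent of $M$. Let $T^*(\varepsilon)$ be the minimax number of rounds for anonymous, stateless clients, and let $J_c$ be the critical coupling. Our main result, Theorem 4, states that for every fixed $\varepsilon\in(0,\varepsilon_0)$ and large $M$,

$$T^*(\varepsilon)\le M^{C\log(2+\zeta/\varepsilon)}\quad\text{if }J<J_c,\qquad\quad T^*(\varepsilon)\ge \exp\!\Big(\frac{cM}{\log^{10D}M}\Big)\quad\text{if }J\ge J_c .$$

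The first exponent is optimal up to a constant factor for small $\varepsilon$. The second is optimal up to logarithmic factors, because $e^{O(M)}$ rounds suffice to see all clients active at once.

For the upper bound, we use the variable size of the active set as information. The joint cumulants of the aggregate and the number of active clients can be extrapolated to full participation.

For the lower bound, we show that a vanishing fraction of strongly correlated clients can falsify these cumulants up to order $M/\operatorname{polylog}M$. The construction uses the Lee–Yang zeros of small blocks of the grid.

### A. Related Work

Bias due to unequal participation has been corrected by storing the last update of each client [4], by client-specific weights [1], [5]–[7], and by keeping state at the clients [8]. The approach in [9] uses covariates and population summaries. The work in [10] hedges against an unknown participation law through a risk-averse objective, and so does not target the uniform average. Finite-sum optimization without indices is studied in [11] under uniform sampling, where there is no participation bias. We are not aware of an earlier correlation threshold for bias mitigation.

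Several of our tools are known. The cumulant estimator is due to Good [12], and extrapolation through a zero-free region follows Barvinok [13]. The passage from decay of influence to zero-freeness goes back to Dobrushin and Shlosman [14] and was recently established from coupling independence by Shao and Shi [15]. Lemma 1 is a version of this principle, proved here in the form we need.

Lower bounds by moment matching with Chebyshev polynomials appear in [16] and, for sums of independent Bernoulli variables, in [17]. Lemma 2 uses the classical extremal argument for the Markov moment problem [18]. The main new step is Lemma 4, in which a truncated logarithm of the kind used for algorithms in [13] serves to construct hard instances.

## II. System Model

### A. Federated Learning

The server seeks a stationary point of

$$F(w)=\frac1M\sum_{m=1}^M F_m(w),\qquad w\in\mathbb R^d,$$

starting from $w_0=0$. In round $t$, the vector $\mathbf X_t\in\{0,1\}^M$ marks the active set $\mathcal M_t$. Each active client $m$ holds a minibatch $\xi_{t,m}$ with loss $f_m(\cdot,\xi_{t,m})$.

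**Assumption 1.** *The objective $F$ is $\beta$-smooth, $F(0)-\inf F\le\Gamma$, and for all $w$,*

$$\frac1M\sum_{m=1}^M\|\nabla F_m(w)-\nabla F(w)\|^2\le\zeta^2 .$$

*The pairs $(\mathbf X_t,\xi_t)$ are i.i.d. in $t$. Given $\mathbf X_t$, for $m\in\mathcal M_t$ the gradient $\nabla f_m(w,\xi_{t,m})$ has mean $\nabla F_m(w)$ and variance at most $\sigma^2$.*

### B. Client Participation

As in the experiments of [1], clients respond independently to hidden events. We couple the events along a graph $\mathcal G$ on $[M]$ with degrees at most $\Delta$, where $\Delta\ge2$. Fix $J\ge0$ and $0<a<b<1$.

**Assumption 2.** *There are fields $h_m\in\mathbb R$ and responses $r_m:\{\pm1\}\to[0,1]$ with the following properties. The hidden state $\mathbf S_t\in\{\pm1\}^M$ has law*

$$\Pr(\mathbf S_t=\mathbf s)\propto\exp\Big(J\sum_{\{m,m'\}\in\mathcal G}s_ms_{m'}+\sum_m h_ms_m\Big). \tag{2}$$

*Given $\mathbf S_t$, the activities are independent, and $X_{t,m}=1$ with probability $r_m(S_{t,m})$. Moreover, $p_m=\Pr(X_{t,m}=1)\in[a,b]$ for all $m$.*

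Let $\langle\cdot\rangle_{\mathcal G}$ denote expectation under (2) with zero fields. We measure correlation by the maximal and mean susceptibilities

$$\chi(\mathcal G)=\max_m\sum_{m'}\langle S_mS_{m'}\rangle_{\mathcal G},\qquad \bar\chi(\mathcal G)=\frac1{|\mathcal G|}\sum_{m,m'}\langle S_mS_{m'}\rangle_{\mathcal G},$$

where $|\mathcal G|$ is the number of vertices.

### C. Anonymous Algorithms

An *anonymous algorithm* observes in each round the unordered multiset of loss functions $\{f_m(\cdot,\xi_{t,m}):m\in\mathcal M_t\}$. After $T$ rounds it outputs a possibly random model $\hat w$. This covers every protocol in which clients run a common program on their current data and the server's broadcasts, without identifiers, locations or memory of earlier rounds. Local computation and message lengths are unrestricted.

Our schemes for anonymous clients need much less. They only use

$$N_t=|\mathcal M_t|,\qquad G_t=\sum_{m\in\mathcal M_t}\nabla f_m(w,\xi_{t,m}),$$

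where $w$ is the current model.

Given $\mathcal G$ and the constants above, $T^*(\varepsilon)$ is the least $T$ for which some anonymous algorithm achieves $\mathbb E\|\nabla F(\hat w)\|^2\le\varepsilon^2$ on every instance satisfying Assumptions 1 and 2.

Throughout, $\zeta>0$ and $\beta\Gamma\ge\varepsilon_0^2$, so the initial gap does not make the problem trivial. The phrase "for large $M$" allows a threshold that depends on $\varepsilon$ and the fixed constants.

## III. Convergence Analysis

We first record a standard bound for SGD with unequal client weights. All proofs are in the Appendix.

**Theorem 1.** *Let Assumption 1 hold. Suppose the server makes $n$ updates $w_{l+1}=w_l-\eta g_l$ which, given the past, satisfy*

$$\mathbb E[g_l]=\frac1M\sum_m q_m\nabla F_m(w_l),\qquad \mathbb E\|g_l\|^2\le V\big(\|\nabla F(w_l)\|^2+\zeta^2+\sigma^2\big),$$

*with constants $0<q_-\le q_m\le q_+$. If $\eta=1/(\beta\sqrt{Vn})$ and $u=\sqrt{V/n}/q_-<1$, then*

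$$\frac1n\sum_{l=0}^{n-1}\mathbb E\|\nabla F(w_l)\|^2\le\frac1{1-u}\left(\frac{\zeta^2(q_+-q_-)^2}{4q_+q_-}+u\,(2\beta\Gamma+\zeta^2+\sigma^2)\right). \tag{3}$$

We output a uniformly chosen iterate. Three choices of $g_l$, each with $V=1$, provide reference points.

- **Unweighted aggregation.** The choice $G_t/M$ has $q_m=p_m$. Hence $T^*(\varepsilon)=O(1)$ for every fixed $\varepsilon>\varepsilon_0$.
- **Waiting for full participation.** The choice $\mathbf 1\{N_t=M\}G_t/M$ has equal weights, which are at least $(ae^{-4J\Delta})^M$ by (8) below. Hence $T^*(\varepsilon)\le e^{O(M)}$ for every fixed $\varepsilon>0$.
- **Labelled updates.** In $\lceil\log(2M)/a\rceil$ rounds, all clients report with probability at least $1/2$. A server that sees identities can average one report per client in that case, and skip the update otherwise. It reaches any fixed accuracy in $O(\log M)$ rounds, for every $J$.

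The remaining question is the cost of an accuracy $\varepsilon<\varepsilon_0$ without identities.

## IV. Bias Mitigation

Dropping the round index, define

$$\pi_m(x)=\frac{\mathbb E[X_m\,x^{M-N}]}{\mathbb E[x^{M-N}]}.$$

For $0<x\le1$, this is the participation probability of client $m$ when rounds are reweighted in favor of large active sets. It satisfies $\pi_m(1)=p_m$ and $\pi_m(0)=1$. Near $\theta=0$, write

$$\pi_m(e^{-\theta})=\sum_{k\ge1}\kappa_{m,k}\frac{\theta^{k-1}}{(k-1)!}. \tag{4}$$

Thus $\kappa_{m,k}$ is the joint cumulant of $X_m$ and $k-1$ copies of $N$.

The server can realize these cumulants as client weights without knowing them. It holds the model fixed for $j$ rounds, indexed $0,\dots,j-1$, and forms

$$U_k=\frac1k\operatorname{Re}\left[\Big(\sum_{t=0}^{k-1}e^{2\pi it/k}G_t\Big)\Big(\sum_{t=0}^{k-1}e^{2\pi it/k}N_t\Big)^{k-1}\right],\qquad g=\frac1M\sum_{k=1}^j\alpha_kU_k . \tag{5}$$

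The direction $g$ has weights $q_m=\sum_k\alpha_k\kappa_{m,k}$. We choose the coefficients $\alpha_k$ to extrapolate $\pi_m$ from $x=1$ to $x=0$.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\chi(\mathcal G)\le\chi_0$. There is a constant $C=C(\Delta,J,a,\chi_0)$ such that the following holds for every $\varepsilon>0$. There exist $j\le C\log(2+\zeta/\varepsilon)$ and real $\alpha_1,\dots,\alpha_j$, depending only on $(\Delta,J,a,\chi_0,\zeta/\varepsilon)$, for which SGD with the direction (5) achieves $\mathbb E\|\nabla F(\hat w)\|^2\le\varepsilon^2$ within $M^{2j}$ rounds, for large $M$.*

The clients are unmodified FedSGD clients. The server does not need the graph, the fields or the responses.

## V. Limits of Bias Mitigation

We now show that the logarithm in Theorem 2 is necessary, and that a large susceptibility rules out any polynomial bound.

**Theorem 3.** *(i) There is $c=c(a,b)>0$ such that, for every $\mathcal G$, every $J$ and every fixed $0<\varepsilon\le c\zeta$, we have $T^*(\varepsilon)\ge M^{c\log(\zeta/\varepsilon)}$ for large $M$.*

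*(ii) Let $0<\varepsilon<\varepsilon_0$. There is $c=c(a,b,\varepsilon/\zeta)>0$ such that the following holds for large $M$. Suppose $\mathcal G$ contains disjoint, pairwise non-adjacent induced copies of a graph $H$ with $L\le M^{1/3}$ vertices, which cover at least $(1-c)M$ clients. If $\bar\chi(H)\ge c^{-1}\log^4(eM)\log^2(eL)$, then*

$$T^*(\varepsilon)\ge\exp(cM/L^2).$$

*Both bounds hold for noiseless one-dimensional quadratic losses and a participation law known to the server. In (ii), all clients have the same response, $r_m(-1)=a$ and $r_m(+1)=b$.*

On a grid, Theorems 2 and 3 cover complementary ranges of $J$. Let $J_c\in(0,\infty)$ be the critical coupling of the Ising model on $\mathbb Z^D$. For example, $J_c=\frac12\log(1+\sqrt2)$ when $D=2$.

**Theorem 4.** *Let $\mathcal G$ be the nearest-neighbor graph on a cube of $M$ sites in $\mathbb Z^D$, $D\ge2$. Fix $0<\varepsilon<\varepsilon_0$. The following hold for large $M$.*

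*(i) If $J<J_c$, then $T^*(\varepsilon)\le M^{C\log(2+\zeta/\varepsilon)}$. If also $\varepsilon\le c\zeta$, then $T^*(\varepsilon)\ge M^{c\log(\zeta/\varepsilon)}$. Here $c,C>0$ depend only on $(D,J,a,b)$.*

*(ii) If $J\ge J_c$, then, with $c,C>0$ independent of $M$,*

$$\exp\big(cM/\log^{10D}M\big)\le T^*(\varepsilon)\le\exp(CM).$$

At and above the critical point, the cost therefore jumps from a constant to nearly exponential as $\varepsilon$ crosses $\varepsilon_0$. In polynomially many rounds, no anonymous algorithm improves on the worst-case accuracy of unweighted aggregation by any fixed factor.

The transition is not specific to grids, and coarse location information does not remove it.

**Corollary 1.** *Fix $0<\varepsilon<\varepsilon_0$.*

*(i) Let $\Delta\ge3$. If $(\Delta-1)\tanh J<1$, then $T^*(\varepsilon)\le M^{O(1)}$ on all graphs with degrees at most $\Delta$. If $(\Delta-1)\tanh J>1$, then $T^*(\varepsilon)\ge\exp(M/\log^{O(1)}M)$ on some such graphs.*

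*(ii) In Theorem 4(ii), suppose the grid is tiled by cubic cells of $k$ clients and the server also learns the cell of each message. If $k\ge\log^2M$, the number of rounds required is still superpolynomial in $M$.*

## VI. Conclusion

For anonymous, stateless clients driven by a hidden Ising field on a grid, participation bias can be removed in polynomially many rounds exactly when the field is subcritical. The results are worst-case and asymptotic in $M$, with the accuracy and the interval $[a,b]$ fixed. The exact subcritical exponent and the logarithmic factors in Theorem 4(ii) remain open.

## References

[1] O. Harrak, M. Egan, C. Goursaud, M. L. Alberi Morel, and A. Conte, "Bias mitigation for federated learning with spatially correlated participation," hal-05265910, 2025.

[2] P. Kairouz et al., "Advances and open problems in federated learning," *Found. Trends Mach. Learn.*, vol. 14, 2021.

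[3] Y. Polyanskiy, "A perspective on massive random-access," in *IEEE ISIT*, 2017.

[4] X. Gu et al., "Fast federated learning in the presence of arbitrary device unavailability," in *NeurIPS*, 2021.

[5] S. Wang and M. Ji, "A lightweight method for tackling unknown participation statistics in federated averaging," in *ICLR*, 2024.

[6] A. Rodio et al., "Federated learning under heterogeneous and correlated client availability," in *IEEE INFOCOM*, 2023.

[7] Z. Sun et al., "Debiasing federated learning with correlated client participation," arXiv:2410.01209, 2024.

[8] M. Xiang et al., "Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning," arXiv:2609.04763, 2026.

[9] G. Morishita, "Who trains matters: Federated learning under enrollment and participation selection biases," arXiv:2604.26604, 2026.

[10] H. Rahimi and D. Kalogerias, "FedeRage: Provably convergent agnostic federated learning under general client drift," arXiv:2609.21057, 2026.

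[11] Y. Arjevani et al., "On the complexity of minimizing convex finite sums without using the indices of the individual functions," arXiv:2002.03273, 2020.

[12] I. J. Good, "A new formula for cumulants," *Math. Proc. Cambridge Philos. Soc.*, vol. 78, 1975.

[13] A. Barvinok, *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[14] R. L. Dobrushin and S. B. Shlosman, "Completely analytical interactions: Constructive description," *J. Stat. Phys.*, vol. 46, 1987.

[15] S. Shao and K. Shi, "Coupling independence implies zero-freeness," arXiv:2610.12456, 2026.

[16] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, vol. 47, 2019.

[17] I. Diakonikolas, D. M. Kane, and A. Stewart, "Properly learning Poisson binomial distributions in almost polynomial time," in *COLT*, 2016.

[18] M. G. Krein and A. A. Nudelman, *The Markov Moment Problem and Extremal Problems*. AMS, 1977.

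[19] S. Friedli and Y. Velenik, *Statistical Mechanics of Lattice Systems*. Cambridge Univ. Press, 2017.

[20] J. Ding, J. Song, and R. Sun, "A new correlation inequality for Ising models with external fields," arXiv:2107.09243, 2021.

[21] T. D. Lee and C. N. Yang, "Statistical theory of equations of state and phase transitions. II," *Phys. Rev.*, vol. 87, 1952.

[22] M. Aizenman, D. J. Barsky, and R. Fernández, "The phase transition in a general class of Ising-type models is sharp," *J. Stat. Phys.*, vol. 47, 1987.

[23] H. Duminil-Copin and V. Tassion, "A new proof of the sharpness of the phase transition for Bernoulli percolation and the Ising model," *Comm. Math. Phys.*, vol. 343, 2016; revised version arXiv:1502.03050.

[24] M. E. Fisher, "Critical temperatures of anisotropic Ising lattices. II. General upper bounds," *Phys. Rev.*, vol. 162, 1967.

[25] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Univ. Halle*, vol. 12, 1963.

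## APPENDIX

### A. Preliminaries

A *pinning* $\tau$ fixes the spins on a subset of the sites. We use the following facts about (2).

**(P1)** Zero-field correlations are nonnegative and do not decrease when edges are added. For any fields and any pinning, the laws conditioned on $S_v=+1$ and on $S_v=-1$ admit a monotone coupling. These follow from the Griffiths and FKG inequalities [19, Ch. 3].

**(P2)** For any fields, any pinning $\tau$ and unpinned sites $v,m$ [20, Thm. 1.1],

$$\mathbb E[S_m\mid\tau,S_v=+1]-\mathbb E[S_m\mid\tau,S_v=-1]\le2\langle S_vS_m\rangle_{\mathcal G}. \tag{6}$$

**(P3)** All zeros of $h\mapsto\langle\exp(h\sum_mS_m)\rangle_H$ are purely imaginary [21].

**(P4)** On $\mathbb Z^D$, the infinite-volume susceptibility is finite for $J<J_c$ [22], [23, Thm. 2.1]. For $J\ge J_c$, every finite set $A\ni0$ satisfies [23, Secs. 2.1–2.2]

$$\tanh J\sum_{v\in A}\ \sum_{v'\notin A,\ v'\sim v}\langle S_0S_v\rangle_A\ge1 . \tag{7}$$

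Finally, changing the other spins changes the conditional log-odds of $S_m$ by at most $4J\Delta$. Hence

$$\mathbb E\big[r_m(S_m)\mid(S_{m'})_{m'\ne m}\big]\ge a':=ae^{-4J\Delta}. \tag{8}$$

Applying (8) to one factor at a time gives $\Pr(N=M)=\mathbb E\prod_mr_m(S_m)\ge(a')^M$.

### B. Proof of Theorem 1

Let $\bar q$ and $s^2$ be the mean and variance of $q_1,\dots,q_M$. Then

$$s^2\le(q_+-\bar q)(\bar q-q_-)\le\bar q^{\,2}\frac{(q_+-q_-)^2}{4q_+q_-}.$$

Put $b_0=\zeta^2(q_+-q_-)^2/(4q_+q_-)$. Given the past,

$$\mathbb E[g_l]=\bar q\,\nabla F+\frac1M\sum_m(q_m-\bar q)(\nabla F_m-\nabla F).$$

The Cauchy–Schwarz inequality therefore gives

$$\langle\nabla F,\mathbb E[g_l]\rangle\ge\bar q\|\nabla F\|^2-s\zeta\|\nabla F\|\ge\tfrac{\bar q}2\big(\|\nabla F\|^2-b_0\big).$$

Let $R$ be the left side of (3). Summing the smoothness inequality over the $n$ updates yields

$$R-b_0\le\frac{2\Gamma}{\eta\bar qn}+\frac{\beta\eta V}{\bar q}(R+\zeta^2+\sigma^2)\le u\,(2\beta\Gamma+R+\zeta^2+\sigma^2).$$

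Rearranging proves (3). ∎

### C. Proof of Theorem 2

**Lemma 1.** *There is $\delta_0=\delta_0(\Delta,\chi_0)\in(0,1)$ with the following property. Consider (2) with arbitrary real fields and $\chi(\mathcal G)\le\chi_0$. Let $u_m:\{\pm1\}\to\mathbb C$ satisfy*

$$|u_m|\le3,\qquad\mathbb E\big[|u_m(S_m)-1|\ \big|\ (S_{m'})_{m'\ne m}\big]\le\delta_0 .$$

*For a pinning $\tau$, let $\rho(\tau)=\mathbb E[\prod_{m\text{ unpinned}}u_m(S_m)\mid\tau]$. Then $\rho(\tau)\neq0$, and $|\rho(\tau,S_m=s)|\le3|\rho(\tau)|$ for every unpinned $m$ and $s=\pm1$.*

*Proof.* Set

$$R_0=\lceil10\chi_0\rceil,\qquad n_0=\Delta^{R_0+1},\qquad\delta=\frac1{20n_0},\qquad\delta_0=\frac{\delta}{10n_03^{n_0}}.$$

We use induction on the number of unpinned sites. Along with the lemma, we prove that

$$|\rho(\tau')/\rho(\tau)-1|\le\delta \tag{9}$$

whenever $\tau'$ is obtained from $\tau$ by flipping one pinned spin. If all sites are pinned, then $\rho=1$.

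Let $m$ be unpinned. We have $\rho(\tau)=\mathbb E[u_m(S_m)\rho(\tau,S_m)\mid\tau]$. By induction, $\rho(\tau)/\rho(\tau,S_m=s)$ is within $\delta_0+3\delta\le1/2$ of $1$. This gives both conclusions of the lemma for $\tau$.

To prove (9), let $v$ be the flipped site. Since $\chi(\mathcal G)\le\chi_0$, some $1\le R\le R_0$ satisfies

$$\sum_{m:\ \operatorname{dist}(v,m)=R}\langle S_vS_m\rangle_{\mathcal G}\le1/10 .$$

Let $A$ be the set of unpinned sites within distance $R$ of $v$, so that $|A|\le n_0$. Let $A'\subseteq A$ consist of those at distance exactly $R$. If $A$ is empty, the Markov property gives $\rho(\tau)=\rho(\tau')$.

Otherwise, the Markov property shows that $\rho(\tau,\mathbf s_A)=\rho(\tau',\mathbf s_A)$ and that this value depends only on $\mathbf s_{A'}$. Write it as $\rho_0f(\mathbf s_{A'})$, where $\rho_0\neq0$ is one of its values. By induction, $|f-1|\le(1+\delta)^{n_0}-1\le0.06$, and flipping one argument changes $f$ by at most $2\delta$.

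Telescoping gives $\mathbb E[|\prod_{m\in A}u_m-1|\mid\tau]\le n_03^{n_0}\delta_0=\delta/10$. Since $\rho(\tau)/\rho_0=\mathbb E[f\prod_{m\in A}u_m\mid\tau]$, we get

$$\big|\rho(\tau)/\rho_0-\mathbb E[f\mid\tau]\big|\le\delta/5,$$

and likewise for $\tau'$. Under the monotone coupling, (6) bounds the expected number of disagreements on $A'$ by $1/10$. Thus $|\mathbb E[f\mid\tau]-\mathbb E[f\mid\tau']|\le\delta/5$.

Altogether $|\rho(\tau')-\rho(\tau)|\le\frac35\delta|\rho_0|$, while $|\rho(\tau)|\ge0.9|\rho_0|$. This proves (9). ∎

**Step 1: the functions $\pi_m$ are bounded near $[0,1]$.** Put $\delta_1=a'\delta_0/2$, and let $\Omega\subset\mathbb C$ be the open $\delta_1$-neighborhood of $[0,1]$. For $x\in\Omega$, choose $x_0\in[\delta_1,1]$ with $|x-x_0|\le2\delta_1$. Define

$$W_m(s;x)=\mathbb E[x^{1-X_m}\mid S_m=s]=r_m(s)+(1-r_m(s))x .$$

Reweighting (2) by $\prod_mW_m(s_m;x_0)$ gives an Ising law with other real fields. Denote its expectation by $\mathbb E'$, and let $u_m=W_m(\cdot;x)/W_m(\cdot;x_0)$.

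We have $|u_m-1|\le2\delta_1/W_m(\cdot;x_0)\le2$. Since $W_m(\cdot;x_0)\ge r_m$, (8) also gives

$$\mathbb E'\big[|u_m-1|\ \big|\ (S_{m'})_{m'\neq m}\big]\le\frac{2\delta_1}{\mathbb E[W_m(S_m;x_0)\mid(S_{m'})_{m'\neq m}]}\le\delta_0 .$$

Lemma 1 applies, so $\mathbb E[x^{M-N}]=\mathbb E[x_0^{M-N}]\,\rho(\emptyset)\ne0$. Moreover,

$$|\pi_m(x)|=\left|\mathbb E'\left[\frac{r_m(S_m)}{W_m(S_m;x_0)}\cdot\frac{\rho(S_m)}{\rho(\emptyset)}\right]\right|\le3 .$$

Hence $\pi_m$ is analytic and bounded by $3$ on $\Omega$.

**Step 2: the coefficients.** Let $\varphi$ be the conformal map from the unit disc onto $\Omega$ with $\varphi(0)=1$ and $\varphi'(0)<0$. By symmetry it has real Taylor coefficients, and $\varphi(z_0)=0$ for some $z_0\in(0,1)$.

The Taylor coefficients of $\pi_m\circ\varphi$ have modulus at most $3$. Its Taylor polynomial of degree $j-1$, evaluated at $z_0$, is therefore within $e_j=3z_0^j/(1-z_0)$ of $\pi_m(0)=1$. By (4), this value equals $\sum_{k=1}^j\alpha_k\kappa_{m,k}$, where

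$$\alpha_k=\frac1{(k-1)!}\sum_{l=0}^{j-1}z_0^l\,[z^l]\big(-\log\varphi(z)\big)^{k-1}$$

and $[z^l]$ extracts a Taylor coefficient. Choose the least $j$ with $e_j\le\min\{1/2,\varepsilon/(2\zeta)\}$. Then $j\le C\log(2+\zeta/\varepsilon)$.

**Step 3: the estimator.** Let $\omega=e^{2\pi i/k}$, and write $\tilde G,\tilde N$ for the two sums in (5). Independence of the rounds gives, for small $\theta$,

$$\mathbb E\big[\tilde Ge^{\theta\tilde N}\big]=\Big(\prod_{t=0}^{k-1}\mathbb E\,e^{\theta\omega^tN}\Big)\sum_m\nabla F_m(w)\sum_{t=0}^{k-1}\omega^t\,\pi_m\big(e^{-\theta\omega^t}\big).$$

The product is $1+O(\theta)$. By (4), the last sum is $k\kappa_{m,k}\theta^{k-1}/(k-1)!+O(\theta^k)$. Comparing coefficients of $\theta^{k-1}$ gives $\mathbb E[U_k]=\sum_m\kappa_{m,k}\nabla F_m(w)$.

Also, $|\tilde N|\le kM$ and $\mathbb E\|G_t/M\|^2\le\|\nabla F\|^2+\zeta^2+\sigma^2$. Theorem 1 therefore applies with

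$$q_\pm=1\pm e_j,\qquad V=\Big(\sum_k|\alpha_k|(kM)^{k-1}\Big)^2=O(M^{2j-2}).$$

Its bias term is $\zeta^2e_j^2/(1-e_j^2)\le\varepsilon^2/3$. Thus $O(V)$ updates of $j$ rounds each suffice, which is at most $M^{2j}$ rounds for large $M$. ∎

### D. Proof of Theorem 3

We construct two sets of clients that have very different sizes but almost the same distribution of the number of active clients. In this appendix, $c$ and $C$ depend only on $(a,b)$ unless stated otherwise, and $\|\nu\|$ is the total variation norm of a signed measure.

**Blocks.** We use $B$ disjoint blocks of $L$ clients each. Blocks are independent of each other and of the remaining clients. Each block has its own parameter $x\in[0,1]$.

- For part (i), take $L=1$ and $B=M$. A client with parameter $x$ has the constant response $r_m\equiv a+(b-a)x$.
- For part (ii), the blocks are the copies of $H$, and every client has $r_m(-1)=a$, $r_m(+1)=b$. Sites outside the blocks have field $+\infty$. In a block with parameter $x$, put $h=\frac12\log\frac x{1-x}$, and give the field $h-Jn$ to each site with $n$ neighbors outside the block. The blocks are then independent Ising models on $H$ with uniform fields $h\in[-\infty,\infty]$.

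Infinite fields are made finite at the end of Lemma 3. All responses lie in $[a,b]$, so $p_m\in[a,b]$ for any fields.

Let $\kappa_k(x)$ be the $k$th cumulant of the number of active clients in a block. Each moment of this number is a polynomial in $x$ of degree at most $L$, divided by a common polynomial $Z(x)$ of degree at most $L$ that is positive on $[0,1]$. In part (i), $Z=1$. In part (ii), this holds because a configuration with $n$ plus spins has weight proportional to $x^n(1-x)^{L-n}$. Consequently, for $k\le j$,

$$Z(x)^{j+1}\kappa_k'(x)\ \text{ is a polynomial of degree at most }(j+1)L. \tag{10}$$

The first lemma turns a fractional combination of blocks into an integer one, with no error in the cumulants.

**Lemma 2.** *Let $W>0$ be continuous on $[0,1]$, and let $\nu$ be a finite signed measure on $[0,1]$ with integer total mass. For every integer $n\ge0$, there is a finitely supported, integer-valued signed measure $\nu'$ with the same total mass such that $\|\nu'\|\le\|\nu\|+2n+4$ and $\int v\,d\nu'=\int v\,d\nu$ whenever $v'/W$ is a polynomial of degree at most $n$.*

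*Proof.* Let $U(x)=\nu((-\infty,x])$. Then $\int v\,d\nu=v(1)\nu([0,1])-\int_0^1Uv'\,dx$.

By the coarea formula, the total variation of $\lfloor U+t\rfloor$ averages to $\|\nu\|$ over $t\in[0,1)$. Fix $t$ for which it is at most $\|\nu\|$. Then $U_0=\lfloor U+t\rfloor$ is almost everywhere an integer-valued step function. It agrees with $U$ outside $[0,1)$, and $|U-U_0|\le1$.

The set

$$\Big\{\Big(\int_0^1u(x)x^kW(x)\,dx\Big)_{k=0}^{n+1}:\ |u|\le1\Big\}$$

is convex and compact. Among its points whose first $n+1$ coordinates equal those given by $U-U_0$, choose one with the largest last coordinate, and let $u$ represent it. This is a boundary point. A supporting hyperplane gives a nonzero polynomial $P$ of degree at most $n+1$ such that $u$ maximizes $\int uPW$. Hence $u=\operatorname{sign}P$ almost everywhere, and $u$ changes sign at most $n+1$ times.

The distributional derivative of $U_0+u\mathbf 1_{[0,1)}$ is the required measure $\nu'$. ∎

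Put $\gamma_0=(b-a)/(b+a)$, so that $\varepsilon_0^2=\zeta^2\gamma_0^2/(1-\gamma_0^2)$.

**Lemma 3.** *Suppose a signed measure $\nu$ on $[0,1]$ satisfies*

$$\int\kappa_k\,d\nu=0\quad(1\le k\le j),\qquad\nu([0,1])\ge\gamma_*\|\nu\|>0,$$

*and that $\gamma:=\gamma_*BL/M-9jL^2/M>0$. For $0<\phi\le1/(3L)$, put*

$$\delta=M^2(3L\phi)^j+2Me^{-c\gamma M\phi^2}.$$

*Then every anonymous algorithm with $T$ rounds has, on some instance,*

$$\mathbb E\|\nabla F(\hat w)\|^2\ge(1-3T\delta)\frac{\zeta^2\gamma^2}{1-\gamma^2}.$$

*Proof.* **Two populations.** Let $n=(j+1)L$. Rescale $\nu$ to have total mass $\lfloor\gamma_*(B-2n-4)\rfloor$, which is at least $\gamma M/L$. By (10) and Lemma 2, we may replace it by an integer-valued measure $\nu'$ with $\|\nu'\|\le B$ that still annihilates $\kappa_1,\dots,\kappa_j$.

Assign one block to each unit of mass of $\nu'$, with the location of that unit as its parameter. Let $\mathcal A$ and $\mathcal B$ be the unions of the blocks assigned to positive and negative units. Unused blocks receive any parameter.

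The active counts $N_{\mathcal A}$ and $N_{\mathcal B}$ have the same first $j$ cumulants, and $\gamma'=(|\mathcal A|-|\mathcal B|)/M\ge\gamma$. Equality of the means gives $a|\mathcal A|\le b|\mathcal B|$. Hence $\gamma'\le\gamma_0$, and both sets have at least $a\gamma M/b$ clients.

**The counts are close.** For a block count $N'$ and complex $|\theta|\le1/(3L)$, we have $|\mathbb Ee^{\theta N'}-1|\le e^{1/3}-1$, so $|\log\mathbb Ee^{\theta N'}|\le1$. On this disc, the difference of the cumulant generating functions of $N_{\mathcal A}$ and $N_{\mathcal B}$ is thus analytic and bounded by $M$. It vanishes to order $j+1$ at zero. By the Schwarz lemma, it is at most $M(3L\phi)^j$ for $|\theta|\le\phi$. The exponential is $1$-Lipschitz on the left half-plane, so the characteristic functions differ by at most this amount at frequencies in $[-\phi,\phi]$.

For frequencies $\phi\le|\omega|\le\pi$, condition on $\mathbf S$. Each client contributes a factor $|1-r+re^{i\omega}|\le e^{-c\phi^2}$, since $r\in[a,b]$. After decreasing $c$, both characteristic functions have modulus at most $e^{-c\gamma M\phi^2}$.

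Fourier inversion, summed over the at most $M+1$ possible values, shows that the total variation distance between $N_{\mathcal A}$ and $N_{\mathcal B}$ is at most $\delta$.

**Two objectives.** Let $A=\zeta/\sqrt{1-\gamma'^2}$, and define two noiseless instances on $\mathbb R$ by

$$F_m^\pm(w)=\frac\beta2w^2\mp Aw\big(\mathbf 1\{m\in\mathcal A\}-\mathbf 1\{m\in\mathcal B\}\big).$$

Their heterogeneity is at most $A^2(1-\gamma'^2)=\zeta^2$. Their initial gap is $A^2\gamma'^2/(2\beta)\le\varepsilon_0^2/(2\beta)\le\Gamma$. Both use the same participation law.

The observation in a round amounts to the number of active clients with each of the three losses. These three counts are independent, and the two instances exchange $N_{\mathcal A}$ with $N_{\mathcal B}$. The laws of the $T$ observations are therefore within total variation distance $2T\delta$. After replacing infinite fields by sufficiently large finite ones, the distance is at most $3T\delta$.

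For every $w$,

$$\tfrac12\big(|\nabla F^+(w)|^2+|\nabla F^-(w)|^2\big)=\beta^2w^2+A^2\gamma'^2\ge\frac{\zeta^2\gamma^2}{1-\gamma^2}.$$

Integrating against the minimum of the two laws of $\hat w$ proves the lemma. ∎

**Proof of part (i).** Here $\kappa_1,\dots,\kappa_j$ are polynomials of degree at most $j$ in $p=a+(b-a)x$, and they vanish at $p=0$. Take the $j+1$ extremal points of the degree-$j$ Chebyshev polynomial on $[a,b]$. Let $\nu$ put on them the Lagrange weights for evaluation at $p=0$.

Then $\nu$ has mass $1$ and annihilates the cumulants. The weights alternate in sign. Hence $\|\nu\|$ is the modulus of that Chebyshev polynomial at $p=0$, which is at most $(2/\gamma_0)^j$.

Choose the largest $j$ with $\gamma_*:=(\gamma_0/2)^j\ge3\varepsilon/\zeta$, and set $\phi=M^{-1/3}$. For large $M$, we have $\gamma\ge\gamma_*/2$ and $\delta\le M^{3-j/3}/6$. If $T\le M^{j/3-3}$, Lemma 3 gives an error of at least $\zeta^2\gamma_*^2/8>\varepsilon^2$. When $\varepsilon/\zeta$ is small enough, $j/3-3\ge c\log(\zeta/\varepsilon)$. ∎

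In part (i), the ratio $\gamma_*$ decays exponentially with $j$. The next lemma shows that correlated blocks keep it close to its largest possible value $\gamma_0$. We index these blocks by their field $h$.

**Lemma 4.** *There is $C_0=C_0(a,b)$ such that the following holds for the blocks of part (ii) and every $j\ge1$. If*

$$\vartheta:=C_0\frac{\log^4(ej)\log^2(eL)}{\bar\chi(H)}\le1,$$

*then some signed measure $\nu$ on $[-\infty,\infty]$ annihilates $\kappa_1,\dots,\kappa_j$, has total mass $\gamma_0$, and satisfies $\|\nu\|\le1+\vartheta$.*

*Proof.* **Step 1: the function to be cancelled.** Define

$$K_p(\theta)=\log(1-p+pe^\theta),\qquad\lambda(\theta)=\frac{K_b(\theta)-K_a(\theta)}2,\qquad\psi(h)=\log\Big\langle e^{h\sum_mS_m}\Big\rangle_H .$$

Conditioning on the spins, a block with field $h$ has cumulant generating function

$$\mathcal K_h(\theta)=\tfrac L2\big(K_a(\theta)+K_b(\theta)\big)+\psi(h+\lambda(\theta))-\psi(h). \tag{11}$$

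At the endpoints, $\mathcal K_{-\infty}=LK_a$ and $\mathcal K_{+\infty}=LK_b$.

Let $\nu_0$ have mass $b/(a+b)$ at $-\infty$ and mass $-a/(a+b)$ at $+\infty$. It has total mass $\gamma_0$ and norm $1$. Since $\lambda'(0)>0$, we can write

$$\int\mathcal K_h(\theta)\,\nu_0(dh)=L\,\frac{bK_a(\theta)-aK_b(\theta)}{a+b}=L\,R(\lambda(\theta)) \tag{12}$$

near zero. The function $R$ is analytic and is real on the real axis. The first derivative of (12) vanishes at zero, so $|R(\lambda)|\le C|\lambda|^2$ on a disc $|\lambda|\le\lambda_0$ that depends only on $(a,b)$.

We will cancel (12) to order $j$ with a measure of total mass zero and small norm.

**Step 2: the Lee–Yang zeros.** By (P3), $e^{\psi(h)}$ is a constant multiple of $\prod_{k=1}^L\sinh(h-iy_k)$, where $0<y_1\le\dots\le y_L<\pi$. The multiset of the $y_k$ is invariant under $y\mapsto\pi-y$. Thus

$$\psi''(h)=\sum_k\operatorname{sech}^2\big(h+i(\pi/2-y_k)\big).$$

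Setting $h=0$ and using the symmetry,

$$L\bar\chi(H)=\sum_k\frac1{\sin^2y_k}\le5\sum_k\frac1{y_k^2}\le5\log(eL)\max_k\frac k{y_k^2}.$$

Let $n$ attain this maximum, and put $y=y_n$. Then

$$y^2\le\frac{Ly^2}n\le\frac{5\log(eL)}{\bar\chi(H)}. \tag{13}$$

Write $\hat f(\omega)=\int f(h)e^{-i\omega h}dh$. The transform of $\operatorname{sech}^2$ is $\pi\omega/\sinh(\pi\omega/2)$. Shifting contours and using the symmetry, $\widehat{\psi''}$ is even and

$$\widehat{\psi''}(\omega)=\frac{2\pi\omega}{1-e^{-\pi\omega}}A(\omega),\qquad A(\omega)=\sum_ke^{-y_k\omega}\qquad(\omega>0).$$

We have $A(\omega)\ge ne^{-y\omega}$. Since $\log A$ is convex and decreasing,

$$\omega\,|A'(\omega)|/A(\omega)\le\log A(0)-\log A(\omega)\le\log L+y\omega .$$

The even function $Q(\omega)=\omega^2/\widehat{\psi''}(\omega)$ equals $\omega(1-e^{-\pi\omega})/(2\pi A(\omega))$ for $\omega>0$. It therefore satisfies

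$$|Q(\omega)|\le\frac{|\omega|e^{y|\omega|}}n,\qquad|Q'(\omega)|\le\frac{(2+\log L+y|\omega|)\,e^{y|\omega|}}n. \tag{14}$$

**Step 3: a small function with the same Taylor polynomial as $R$.** Put $l=\log(ej)$. On the strip $|\operatorname{Im}\lambda|\le2y$, the function $z=\tanh(\pi\lambda/(8y))$ satisfies $|z|\le1$ and $|1-z^2|\le4e^{-\pi|\operatorname{Re}\lambda|/(4y)}$. Define

$$\Lambda(\lambda)=\frac{8y}\pi\,(1-z^{2j})\sum_{k\le j,\ k\text{ odd}}\frac{z^k}k .$$

The sum is a truncation of $\operatorname{artanh}z$, so $\Lambda(\lambda)=\lambda+O(\lambda^{j+1})$ at zero. On the whole strip,

$$|\Lambda(\lambda)|\le\frac{8yl}\pi\min\big\{2,\ 4je^{-\pi|\operatorname{Re}\lambda|/(4y)}\big\}. \tag{15}$$

By (13) and $\vartheta\le1$, this is less than $\lambda_0$ if $C_0$ is large. Hence $\Phi=R\circ\Lambda$ is analytic on the strip and real on the real axis. It decays exponentially, and

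$$\Phi(\lambda)=R(\lambda)+O(\lambda^{j+1}). \tag{16}$$

Since $|\Phi|\le C|\Lambda|^2$, (15) bounds the integrals of $|\Phi|$ and $|\lambda\Phi|$ along the lines $\operatorname{Im}\lambda=\pm2y$ by $C(yl)^3$ and $C(yl)^4$. Shifting the contour to these lines gives

$$|\hat\Phi(\omega)|\le C(yl)^3e^{-2y|\omega|},\qquad|(\hat\Phi)'(\omega)|\le C(yl)^4e^{-2y|\omega|}. \tag{17}$$

**Step 4: deconvolution.** Define a real function $g$ by $\hat g=LQ\hat\Phi$. By (14) and (17),

$$\|\hat g\|_2\le C\frac Ln\,l^3y^{3/2},\qquad\|(\hat g)'\|_2\le C\frac Ln\,l^4\log(eL)\,y^{5/2}.$$

Apply the Cauchy–Schwarz inequality with weight $y^2+h^2$, then Plancherel's identity, then (13). For $C_0$ large,

$$\|g\|_1\le y^{1/2}\|\hat g\|_2+y^{-1/2}\|(\hat g)'\|_2\le C\frac{Ly^2}n\,l^4\log(eL)\le\vartheta .$$

Let $\mu(dh)=g(-h)\,dh$. Its total mass is $\hat g(0)=0$. The identity $\hat g\,\widehat{\psi''}=L\omega^2\hat\Phi$ means that

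$$\int\psi''(h+\lambda)\,\mu(dh)=-L\Phi''(\lambda),\qquad\lambda\in\mathbb R .$$

Thus $\int\psi'(h+\lambda)\,\mu(dh)+L\Phi'(\lambda)$ is constant in $\lambda$. As $\lambda\to\infty$, $\psi'(h+\lambda)\to L$ boundedly and $\Phi'(\lambda)\to0$. Since $\mu$ has mass zero, the constant is zero. Integrating once more and using (11),

$$\int\mathcal K_h(\theta)\,\mu(dh)=-L\,\Phi(\lambda(\theta)).$$

Set $\nu=\nu_0+\mu$. By (12) and (16), $\int\mathcal K_h(\theta)\,\nu(dh)=O(\theta^{j+1})$. Each $\theta$-derivative of $\mathcal K_h$ is a cumulant of a variable in $[0,L]$, so it is bounded uniformly in $h$ and real $\theta$. We may therefore differentiate under the integral, which shows that $\nu$ annihilates $\kappa_1,\dots,\kappa_j$. ∎

**Proof of part (ii).** Choose $\gamma_1\in(0,\gamma_0)$ with $\zeta^2\gamma_1^2/(1-\gamma_1^2)>\varepsilon^2$. Suppose the hypotheses hold with a small constant $c_1$ in place of $c$, and let $j=\lfloor c_1M/L^2\rfloor$.

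Lemma 4 applies with $\vartheta\le C_0c_1$. In Lemma 3 we may then take $\gamma_*=\gamma_0/(1+C_0c_1)$, so that

$$\gamma\ge\frac{\gamma_0(1-c_1)}{1+C_0c_1}-9c_1\ge\gamma_1$$

when $c_1$ is small enough.

Take $\phi=1/(9L)$. Since $M/L^2\ge M^{1/3}$, there is $c_2=c_2(a,b,\varepsilon/\zeta)>0$ such that, for large $M$,

$$\delta\le M^23^{-j}+2Me^{-c\gamma_1M/(81L^2)}\le e^{-2c_2M/L^2}. \tag{18}$$

For $T\le e^{c_2M/L^2}$, we have $3T\delta\to0$, so the error in Lemma 3 exceeds $\varepsilon^2$. The theorem follows with $c=\min\{c_1,c_2\}$. ∎

### E. Proof of Theorem 4

If $J<J_c$, then (P1) and (P4) bound $\chi(\mathcal G)$ uniformly in $M$. Theorems 2 and 3(i) give part (i).

Now let $J\ge J_c$. The upper bound was shown in Sec. III. Applying (7) to $A=[-n,n]^D\cap\mathbb Z^D$ gives

$$\sum_{\|v\|_\infty=n}\langle S_0S_v\rangle_A\ge\frac1{2D}.$$

Let $H$ be a cube of large side $\ell$. A fraction of its sites, bounded below in terms of $D$, are centers of cubes of radius $\lfloor\ell/4\rfloor$ inside $H$. Summing over $n\le\ell/4$ and using (P1) gives $\bar\chi(H)\ge c_D\ell$.

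Take $\ell=\lceil\log^5M\rceil$ and $L=\ell^D$. Pack the grid with cubes of side $\ell+1$, and remove from each its last layer in every coordinate direction. This leaves non-adjacent copies of $H$ covering a $1-o(1)$ fraction of the clients. Moreover,

$$\frac{\bar\chi(H)}{\log^4(eM)\log^2(eL)}\to\infty .$$

Theorem 3(ii) gives $T^*(\varepsilon)\ge\exp(cM/\ell^{2D})$, which proves part (ii). ∎

### F. Proof of Corollary 1

(i) A zero-field correlation $\langle S_mS_{m'}\rangle$ is at most the sum of $(\tanh J)^{\text{length}}$ over self-avoiding paths from $m$ to $m'$ [24]. If $(\Delta-1)\tanh J<1$, this bounds $\chi(\mathcal G)$ uniformly, and Theorem 2 applies.

For every $n\ge1$, there is a $\Delta$-regular graph $H$ of girth greater than $2n$ with $\Delta^{O(n)}$ vertices [25]. Each site has at least $(\Delta-1)^n$ sites at distance $n$. By (P1), its correlation with each of them is at least $(\tanh J)^n$. Hence $\bar\chi(H)\ge((\Delta-1)\tanh J)^n$.

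If $(\Delta-1)\tanh J>1$, some $n=O(\log\log M)$ gives $\bar\chi(H)\ge\log^5M$ with $L=\log^{O(1)}M$. Apply Theorem 3(ii) to a disjoint union of copies of $H$ and fewer than $L$ isolated vertices.

(ii) Use the construction of Appendix E in every cell, with $k$ in place of $M$. Blocks in different cells are non-adjacent, so the cells are independent. The imbalance $\gamma'$ in Lemma 3 is the same for the grid as for one cell.

The observation now consists of three counts per cell, which multiplies the total variation bound by $M/k$. By (18), at least $(k/M)\exp(ck/\log^{10D}k)$ rounds are required. This is superpolynomial in $M$ for $k\ge\log^2M$. ∎
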